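\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dN}{\mathbf{d}_{\mathrm{N}}}
\newcommand{\dW}{\mathbf{d}_{\mathrm{W}}}

\title{Nested distance under stagewise independence:\\ a proof without recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a direct proof, with no dynamic programming and no induction on the stages,
of the theorem of Cabral and da Costa that expresses the nested distance between
stagewise-independent processes through the Wasserstein distances of their marginals.
\end{abstract}

\tableofcontents

\section{Introduction}

Multi-stage stochastic programs are solved numerically on finite \emph{scenario trees},
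so one needs to measure how far a tree is from the process it replaces.
The \emph{nested distance} of Pflug and Pichler~\cite{pflug2009,pflug2012} serves this purpose:
under suitable regularity assumptions, it controls the error in the optimal value.
It is expensive to evaluate, since its definition has one variable for each pair of scenarios.

The trees used by the SDDP method~\cite{pereira1991} are usually \emph{stagewise independent}.
For two such trees, and a cost that adds over the stages,
Cabral and da Costa~\cite[Theorem 1]{cabral2017} proved that
the evaluation splits into one Wasserstein problem per stage.
The purpose of this note is to obtain their theorem from the definition by a single short computation.

\subsection{Computing the nested distance}

The nested distance is normally handled one stage at a time~\cite{kovacevic2015}.
The proof in~\cite{cabral2017} follows this route.
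It shows that the constraints on leaves are equivalent to constraints on successor nodes,
derives a dynamic program, proves that its value functions are homogeneous,
and solves it by backward induction.

A shorter route can be assembled from known bounds.
The nested distance of order one is at least the Wasserstein distance between the laws of the whole paths,
and at most the sum over the stages of the largest Wasserstein distances between conditional distributions;
see~\cite[equation (6)]{timonina2025}, where these bounds are credited to Pflug and Pichler.
For independent stages the two bounds agree, by the additivity of transport costs over product measures.
However, the recursion is still present, inside the upper bound.
Its proof chooses an optimal plan for every pair of histories, glues these plans into a feasible one,
and estimates the cost by induction,
see~\cite[Theorem 1]{timonina2025} and~\cite[Theorem 1.6]{pflug2026}.

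Our proof needs none of these steps, and it quotes no result on either distance.
The objective function sees a plan only through its $T$ stage marginals,
and we check that the nested constraints leave these marginals free to be any $T$ couplings.
Thus the two sides of the formula are minima of the same set of numbers.

The two operations involved, projecting a coupling and multiplying couplings, are not ours.
They are the classical proof of additivity for the ordinary Wasserstein distance,
see for instance~\cite[Lemma 13]{yao2024} and, for the upper bound, \cite[Lemma 3]{mariucci2018}.
Couplings that are independent across time also occur in the literature on the nested distance.
The Knothe--Rosenblatt coupling, shown in~\cite[Theorem 2.9]{backhoff2017} to be optimal
for real-valued processes with a product source and convex separable costs,
is of this type when both laws are products.
So are the couplings of Gaussian noises in~\cite[section 3]{gunasingam2026}.
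The feasibility of product plans may therefore be folklore.
What we contribute is the observation that checking it on the original constraints
replaces the whole recursive argument.

\subsection{Organization}

Section~\ref{sec:dist} defines the two distances for finite trees, the setting of~\cite{cabral2017},
and section~\ref{sec:swi} describes the trees of stagewise independent processes.
In section~\ref{sec:3stage} we look at the construction for three stages, only as motivation.
The theorem and its complete proof are in section~\ref{sec:multi},
and section~\ref{sec:example} works out a numerical example.

\section{Wasserstein and Nested distances}
\label{sec:dist}

Throughout, the order $p \geq 1$ is fixed.
The optimal value of each linear program below is the $p$-th power of the corresponding distance.

\subsection{Wasserstein distance}

Let $\mu$ and $\nu$ be probabilities on finite subsets $X$ and $Y$ of a space with distance $d$.
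A \emph{coupling} of $\mu$ and $\nu$ is a non-negative matrix $\gamma(x,y)$
with row sums $\mu(x)$ and column sums $\nu(y)$.
Writing $\Pi(\mu,\nu)$ for the set of couplings, we have
\begin{equation}\label{eq:W}
  \dW^p(\mu,\nu) = \min_{\gamma \in \Pi(\mu,\nu)} \ \sum_{x,y} d^p(x,y)\, \gamma(x,y).
\end{equation}

\subsection{Probability trees}

Let $(\xi_t)_{t=1}^T$ and $(\zeta_t)_{t=1}^T$ be processes with finitely many values,
with laws $P$ and $Q$ and with trees $\A$ and $\B$.
A \emph{node} $k \in \A_t$ is a history $(k_1,\dots,k_t)$ of positive probability $P(k)$,
and a \emph{leaf} $i$ is a node of stage $T$.
We write $i \succ k$ when $i$ begins with $k$, and then $P(i \mid k) = P(i)/P(k)$.
In $\B$, nodes are called $l$ and leaves are called $j$.

We regard the empty history as the only node of stage $0$, which allows the first stage to be random.
If the first stage is a single root, as in~\cite{cabral2017},
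the constraints of stage $0$ below just repeat those of stage $1$.

\subsection{The nested distance}

A \emph{plan} is a probability $\pi = (\pi_{i,j})$ on pairs of leaves.
It gives the mass $\pi_{k,l} = \sum_{i \succ k} \sum_{j \succ l} \pi_{i,j}$ to a pair of nodes.
The plan is \emph{feasible} if, for all $0 \leq t \leq T$ and all $(k,l) \in \A_t \times \B_t$,
\begin{equation}\label{eq:constr}
\begin{aligned}
  \sum_{j \succ l} \pi_{i,j} &= P(i \mid k)\, \pi_{k,l} && \text{for all } i \succ k, \\
  \sum_{i \succ k} \pi_{i,j} &= Q(j \mid l)\, \pi_{k,l} && \text{for all } j \succ l.
\end{aligned}
\end{equation}
These equations say that $\pi(\,\cdot \mid k,l)$ has marginals $P(\,\cdot \mid k)$ and $Q(\,\cdot \mid l)$
whenever $\pi_{k,l} > 0$, and they hold trivially when $\pi_{k,l} = 0$.
For a distance $d$ between scenarios, the nested distance is given by
\begin{equation}\label{eq:ND}
  \dN^p(\A,\B) = \min_{\pi \text{ feasible}} \ \sum_{i,j} d^p(i,j)\, \pi_{i,j}.
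\end{equation}

\section{Stagewise independent trees}
\label{sec:swi}

Let $P_t$ and $Q_t$ be the laws of $\xi_t$ and $\zeta_t$, with supports $X_t$ and $Y_t$.
The process $\xi$, or its tree, is \emph{stagewise independent} if $\xi_1,\dots,\xi_T$ are independent.
In this case $\A_t = X_1 \times \dots \times X_t$ and $P(k) = \prod_{s \leq t} P_s(k_s)$ for $k \in \A_t$.
So the leaves $i \succ k$ are obtained by choosing each of $i_{t+1},\dots,i_T$ freely, and
\begin{equation}\label{eq:cond}
  P(i \mid k) = \prod_{s > t} P_s(i_s).
\end{equation}
The same applies to $\B$. Empty products are equal to $1$.

\section{The 3-stage case}
\label{sec:3stage}

Consider two stagewise independent trees with a root and two random stages.
A plan is then a matrix divided into blocks, one for each pair $(k,l)$ of second-stage nodes.
The constraints~\eqref{eq:constr} ask that the whole matrix couples $P$ and $Q$,
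and that each block is a multiple of a coupling of $P_3$ and $Q_3$.

The easiest way to achieve this is to put the same coupling in every block.
Given any $G \in \Pi(P_2,Q_2)$ and $H \in \Pi(P_3,Q_3)$, we take the Kronecker product
\[
  G \otimes H =
  \begin{pmatrix}
    G_{11} H & \cdots & G_{1n} H \\
    \vdots   &        & \vdots   \\
    G_{m1} H & \cdots & G_{mn} H
  \end{pmatrix}.
\]
The masses of its blocks form $G$, which determines the cost of the second stage.
The sum of its blocks is $H$, which determines the cost of the third.
Since the choice of $G$ does not restrict the choice of $H$, the two costs can be minimized separately.

\section{Multi-stage setting}
\label{sec:multi}

\subsection{The decomposition formula}

The same construction handles all the stages at once.

\begin{thm}[Cabral and da Costa]\label{thm:main}
Suppose that the trees $\A$ and $\B$ are stagewise independent, and that
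$d^p(i,j) = \sum_{t=1}^T w_t\, d_t^p(i_t,j_t)$ for distances $d_t$ and weights $w_t \geq 0$.
Then
\begin{equation}\label{eq:main}
  \dN^p(\A,\B) = \sum_{t=1}^T w_t\, \dW^p(P_t,Q_t),
\end{equation}
where the $t$-th Wasserstein distance is taken with respect to $d_t$.
\end{thm}

\begin{proof}
For a plan $\pi$, let $\pi^t$ be the law of the pair $(i_t,j_t)$ under $\pi$.
The objective function of~\eqref{eq:ND} is
\begin{equation}\label{eq:obj}
  \sum_{t=1}^T w_t \sum_{x,y} d_t^p(x,y)\, \pi^t(x,y).
\end{equation}
We show that, as $\pi$ runs over the feasible plans,
$(\pi^1,\dots,\pi^T)$ runs exactly over $\Pi(P_1,Q_1) \times \dots \times \Pi(P_T,Q_T)$.
Then~\eqref{eq:obj} is minimized term by term, which by~\eqref{eq:W} gives~\eqref{eq:main}.

A feasible plan has marginals $P$ and $Q$, by~\eqref{eq:constr} at stage $0$.
Hence $\pi^t \in \Pi(P_t,Q_t)$ for every $t$.

Conversely, take any couplings $\gamma_s \in \Pi(P_s,Q_s)$ and set $\pi_{i,j} = \prod_{s=1}^T \gamma_s(i_s,j_s)$.
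This is a product of probabilities, so it is a plan with $\pi^s = \gamma_s$.
For $(k,l) \in \A_t \times \B_t$ and $i \succ k$, summing over $j_{t+1},\dots,j_T$ gives
\begin{equation}\label{eq:key}
  \sum_{j \succ l} \pi_{i,j}
  = \Big( \prod_{s \leq t} \gamma_s(k_s,l_s) \Big) \Big( \prod_{s > t} P_s(i_s) \Big).
\end{equation}
The second factor is $P(i \mid k)$, by~\eqref{eq:cond}.
The first does not depend on $i$, so summing~\eqref{eq:key} over $i \succ k$ shows that it is $\pi_{k,l}$.
This is the first constraint in~\eqref{eq:constr}, and the second follows by exchanging the trees.
So $\pi$ is feasible.
\end{proof}

\subsection{Consequences of the proof}

\paragraph{Sub-trees.}
The induction in~\cite{cabral2017} goes through a formula for every pair $(k,l) \in \A_t \times \B_t$,
which is in fact a particular case of the theorem.
Let $\A(k)$ be the tree of $\xi$ conditioned on the history $k$, and define $\B(l)$ likewise.
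These trees are stagewise independent, with point masses as their first $t$ marginals, so
\[
  \dN^p\big(\A(k),\B(l)\big)
  = \sum_{s \leq t} w_s\, d_s^p(k_s,l_s) + \sum_{s > t} w_s\, \dW^p(P_s,Q_s).
\]

\paragraph{Optimal plans.}
Comparing~\eqref{eq:main} with~\eqref{eq:obj}, a feasible plan is optimal if and only if
$\pi^t$ is an optimal coupling of $P_t$ and $Q_t$ for every $t$ with $w_t > 0$.
In particular, any product of optimal couplings is optimal.

\paragraph{General state spaces.}
Let the stages take values in arbitrary measurable spaces,
with jointly measurable $d_t$ and positive weights, and replace sums by integrals and minima by infima.
The first constraint in~\eqref{eq:constr} now reads
\[
  \pi(\xi \in M \mid \xi_{\leq t}, \zeta_{\leq t}) = P(M \mid \xi_{\leq t})
  \quad \text{almost surely, for every measurable } M.
\]
For $\pi = \gamma_1 \otimes \dots \otimes \gamma_T$, Fubini's theorem shows that both sides are equal to
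the measure of the section $\{x : (\xi_{\leq t},x) \in M\}$ under $P_{t+1} \otimes \dots \otimes P_T$.
This replaces~\eqref{eq:key}, and the rest of the proof is unchanged.
So~\eqref{eq:main} holds in $[0,\infty]$, with no measurable selection and even if no optimal coupling exists.

\section{Example}
\label{sec:example}

Take $T = 3$, $p = 1$, unit weights, $d_t(x,y) = |x-y|$, and both roots equal to $0$. Let
\[
  P_2 = \tfrac12 \delta_0 + \tfrac12 \delta_1, \quad
  Q_2 = \tfrac14 \delta_0 + \tfrac34 \delta_1, \qquad
  P_3 = \tfrac12 \delta_0 + \tfrac12 \delta_2, \quad
  Q_3 = \tfrac34 \delta_0 + \tfrac14 \delta_2.
\]
In the notation of section~\ref{sec:3stage}, choose
\[
  G = \frac14 \begin{pmatrix} 1 & 1 \\ 0 & 2 \end{pmatrix}, \quad
  H = \frac14 \begin{pmatrix} 2 & 0 \\ 1 & 1 \end{pmatrix}, \quad
  G \otimes H = \frac1{16}
  \left(\begin{array}{cc|cc}
    2 & 0 & 2 & 0 \\
    1 & 1 & 1 & 1 \\ \hline
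    0 & 0 & 4 & 0 \\
    0 & 0 & 2 & 2
  \end{array}\right).
\]
The couplings $G$ and $H$ cost $1/4$ and $1/2$.
These numbers are the absolute differences of the means, so both couplings are optimal.
By Theorem~\ref{thm:main}, the nested distance between the two stagewise independent trees is $3/4$,
and it is attained by the plan $G \otimes H$.

\end{document}
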